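# On universal tree-decompositions for the $w$-cutset sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A $w$-cutset of a graph is a set of vertices whose removal leaves tree-width at most $w$. In practice, cutsets for different values of $w$ are often read off one fixed tree-decomposition by shrinking its clusters. In this paper we ask whether one tree-decomposition can be good for all $w$ at once. We call it $(\alpha,\beta)$-*universal* if, for every $w$, its clusters can be shrunk to size $\alpha(w+1)$ by removing at most $\beta$ times as many vertices as a minimum $w$-cutset of the graph contains. We show that every graph has a $(12,12)$-universal tree-decomposition, and we determine the threshold for each parameter. The infimum of the attainable $\alpha$ is the golden ratio, and the infimum of the attainable $\beta$ is $e$. The lower bound on $\alpha$ also answers a question of Bidyuk and Dechter in the negative.

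## 1 Introduction

Conditioning on a $w$-cutset trades time for space in reasoning over a graphical model. The best value of $w$ depends on the available memory, so Bidyuk and Dechter [2] proposed computing a whole sequence of cutsets, one for each $w$. Their basic algorithm fixes a tree-decomposition and removes vertices until every cluster is small. Its guarantee is relative to the best cutset *of that tree-decomposition*. They observed that this can exceed the best cutset of the graph, and their experiments show that rebuilding the tree-decomposition helps.

This raises the question of how much is necessarily lost by never rebuilding. For a single $w$ nothing need be lost, since a minimum $w$-cutset can be added to every cluster of a decomposition of the remaining graph. That decomposition, however, may be useless for other values of $w$.

The paper shows that a constant loss suffices for all $w$ simultaneously, and it identifies the limiting constants. Let $\alpha$ be the factor lost in cluster size, $\beta$ the factor lost in cutset size, and $\varphi=(1+\sqrt5)/2$.

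- For every $\alpha>\varphi$ there is a constant $\beta$ that works for all graphs (Theorem 5.5). For $\alpha<\varphi$ there is none (Corollary 3.3).
- For every $\beta>e$ there is a constant $\alpha$ that works for all graphs (Theorem 4.5). For $\beta<e$ there is none (Theorem 4.6).

First, we prove the lower bound on $\alpha$. It also shows that a minimum $w$-cutset need not be a $w$-cutset of any minimum-width tree-decomposition, which was left open in [2]. Then, we relate universal tree-decompositions to nested cutsets and obtain the threshold $e$. Finally, we prove the upper bound on $\alpha$, which is the main technical result.

## 2 Preliminaries and Background

### 2.1 General graph concepts

Graphs have *vertices* and trees have *nodes*. We write $N(Q)$ for the neighbours of a set $Q$ outside $Q$, and $N[Q]=Q\cup N(Q)$.

DEFINITION **2.1 (tree-decomposition, load)** *A tree-decomposition of $G$ is a tree $T$ with a cluster $\chi(t)\subseteq V(G)$ at each node, such that every edge lies in a cluster and the nodes containing any given vertex form a nonempty subtree. The* load *of $T$ outside a set $X$ is*
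$$\ell(T,X)=\max_t|\chi(t)\setminus X|.$$
*We write $\tau(G)=\min_T\ell(T,\emptyset)$, which is the tree-width plus one.*

We use the following standard facts. Every clique lies in a cluster. Making every cluster a clique produces a chordal graph. If a connected set is contracted to a vertex, replacing its members by that vertex in all clusters gives a decomposition of the contracted graph, and no cluster grows.

By duplicating clusters, we may assume that $T$ is rooted and *binary*, meaning that each node has at most two children. The subtree rooted at $t$ is $T_t$. The *top* of a vertex is the highest node containing it. The next lemma is well known; see [7, Lemma 10].

**LEMMA 2.1** *Let $T$ be a tree-decomposition of $G$, let $C\subseteq V(G)$ and let $h>0$. One can mark at most $|C|/h$ nodes so that each component of unmarked nodes holds the tops of at most $h$ vertices of $C$. Hence, deleting at most $\tau(G)|C|/h$ vertices leaves at most $h$ vertices of $C$ in each component of the graph.*

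**Proof.** Visit the nodes bottom-up. Mark $t$ if more than $h$ unassigned vertices of $C$ have their top in $T_t$, and assign these vertices to $t$. For the second statement, take $T$ optimal and delete the marked clusters. □

### 2.2 Universal tree-decompositions

DEFINITION **2.2 ($w$-cutset)** *A set $C$ is a $w$-cutset of $G$ if $\tau(G-C)\le w+1$. It is a $w$-cutset of $T$ if $\ell(T,C)\le w+1$. For an integer $k\ge1$, let $\gamma(k)$ be the minimum size of a $(k-1)$-cutset of $G$.*

The function $\gamma$ is nonincreasing. Adding a cutset to every cluster shows, as in [2], that
$$\gamma(k)\ge\tau(G)-k. \tag{1}$$

DEFINITION **2.3 (universal tree-decomposition)** *A tree-decomposition $T$ of $G$ is $(\alpha,\beta)$-universal if for every integer $k\ge1$ there is a set $X$ with*
$$\ell(T,X)\le\alpha k\qquad\text{and}\qquad |X|\le\beta\gamma(k).$$

Taking $k=\tau(G)$ shows that all clusters of such a $T$ have size at most $\alpha\tau(G)$.

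## 3 $w$-Cutsets of Narrow Tree-Decompositions

In this section, we show that keeping the width small can force arbitrarily large cutsets.

**THEOREM 3.1** *For all $w,s\ge2$ and $n\ge1$ there is a graph $G$ with $\tau(G)\le w+s+1$ and a $w$-cutset of size $w+s$, such that every tree-decomposition of $G$ has either*

1. *a cluster of size at least $2w+s$, or*
2. *$n$ pairwise disjoint sets of size $w+s$, each contained in a cluster.*

**Proof.** Start with a clique $A=A'\cup A''$, where $|A'|=s$ and $|A''|=w$. For $j=1,\dots,n$, add an independent set $I_j$ of size $s$ and a clique $K_j$ of size $w$. Join $I_j$ to $A'$ by a perfect matching, and join it completely to $A''\cup K_j$.

The set $A$ is a $w$-cutset. To decompose $G$, attach one branch for each $j$ to the cluster $A$. Along the branch, add the vertices of $I_j$ one at a time, each time dropping the matched vertex of $A'$. Finish with the cluster $I_j\cup K_j$. All clusters have size at most $w+s+1$.

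Now take any tree-decomposition and consider its chordal graph. If every $I_j$ is a clique there, the sets $I_j\cup K_j$ give the second outcome. Otherwise, some $I_j$ has two nonadjacent vertices. By chordality, their common neighbours $A''\cup K_j$ form a clique. Contracting the matching between $I_j$ and $A'$ then produces a clique of size $2w+s$, which gives the first outcome. □

**COROLLARY 3.2** *For every $w\ge2$ and every $n$, some graph has a $w$-cutset of size $w+2$, while every $w$-cutset of each of its minimum-width tree-decompositions has size at least $n$.*

**Proof.** Take $s=2$. Since $w+3<2w+2$, the first outcome is excluded. □

**COROLLARY 3.3** *For every $\alpha<\varphi$ and every $\beta$, some graph has no $(\alpha,\beta)$-universal tree-decomposition.*

**Proof.** Let $s=\lfloor w/\varphi\rfloor$. Both $(2w+s)/(w+s+1)$ and $(w+s)/(w+1)$ tend to $\varphi$, so both exceed $\alpha$ for large $w$. Take $n>\beta(w+s)$. The first outcome violates universality at $k=w+s+1$, and the second violates it at $k=w+1$. □

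**Example 3.4** *For the weighted cutsets of [2], no pair $(\alpha,\beta)$ is attainable. Take $K_{a,n}$ with $a>\alpha$ and $n>\alpha(a+1)$. Give weight $1$ to each vertex of the large side and weight greater than $\beta n$ to each vertex of the small side. By chordality, one side lies in a cluster. If it is the large side, the case $k=a+1$ fails. If it is the small side, the case $k=1$ fails.*

## 4 The Threshold for Cutset Size

In this section, we turn nested cutsets into a tree-decomposition and then determine the cost of nesting.

### 4.1 From nested cutsets to a tree-decomposition

DEFINITION **4.1 (chain)** *A chain is a sequence $X(1)\supseteq X(2)\supseteq\cdots$ with $\tau(G-X(k))\le k$ for all $k$, and $X(k)=\emptyset$ for $k\ge\tau(G)$.*

The first lemma is the usual closure under lowest common ancestors [6].

**LEMMA 4.1** *Let $\tau(H)\le k$, $C\subseteq V(H)$ and $\varepsilon>0$. There is a set $Y\supseteq C$ with $|Y|\le(1+\varepsilon)|C|$, and a tree-decomposition of $H[Y]$ with clusters of size at most $(2+2/\varepsilon)k$, such that the neighbourhood of each component of $H-Y$ lies in a cluster.*

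**Proof.** Apply Lemma 2.1 to an optimal decomposition with $h=2k/\varepsilon$. Close the marked set under lowest common ancestors, which at most doubles it. Let $Y$ consist of $C$ and the marked clusters.

Each component of unmarked nodes is adjacent to at most two marked nodes, so its clusters together contain at most $h+2k$ vertices of $Y$. Merge each such component into one node and intersect all clusters with $Y$. A component of $H-Y$ was confined to one merged component, whose cluster therefore contains its neighbourhood. □

**LEMMA 4.2** *Given a chain and $\varepsilon>0$, there is a tree-decomposition $T$ such that, for every $k$, some set $Y$ satisfies $|Y|\le(1+\varepsilon)|X(k)|$ and $\ell(T,Y)\le(8+8/\varepsilon)k$.*

**Proof.** Choose $J$ with $2^J\ge\tau(G)$ and put $Y_J=\emptyset$. For $j=J,\dots,1$, apply Lemma 4.1 to $G-Y_j$, the bound $2^j$ and the set $X(2^{j-1})\setminus Y_j$. Add the resulting set to $Y_j$ to obtain $Y_{j-1}$. By induction, $Y_j\supseteq X(2^j)$ and $|Y_j|\le(1+\varepsilon)|X(2^j)|$.

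We build a decomposition $T^j$ of $G-Y_j$ for increasing $j$, starting with $T^0$ whose clusters have size at most $1$. For $T^j$, begin with the decomposition of $G[Y_{j-1}\setminus Y_j]$ from Lemma 4.1. For each component $Q$ of $G-Y_{j-1}$, restrict $T^{j-1}$ to $Q$, add $N(Q)\setminus Y_j$ to all its clusters, and attach it at a cluster containing that set.

Summing a geometric series shows that the clusters of $T^j$ have size at most $(2+2/\varepsilon)2^{j+1}$. The same bound holds for $\ell(T^J,Y_j)$. Let $T=T^J$. Given $k$, use $Y_j$ with $j=\min(J,\lceil\log_2k\rceil)$. □

Call a set *best for budget $x$* if it minimizes $\tau(G-D)$ among all sets $D$ with $|D|\le x$.

**THEOREM 4.3** *Every graph has a $(12,12)$-universal tree-decomposition.*

**Proof.** For $s\ge0$, let $D_s$ be best for budget $2^s$. The sets $X(k)=\bigcup\{D_s:2^s<2\gamma(k)\}$ form a chain with $|X(k)|\le4\gamma(k)$. Apply Lemma 4.2 with $\varepsilon=2$. □

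### 4.2 The upper bound

The last proof uses the doubling strategy for online bidding, where the optimal ratio is $4$ for deterministic strategies and $e$ for randomized ones [5]. We need one chain that works for every $k$, so a bound in expectation is not enough. We simulate randomization by letting different parts of the graph act at different times.

**LEMMA 4.4** *Let $\tau(H)\le k$, let $D_1,\dots,D_m$ be sets whose union has size at most $u$, and let $\lambda_1,\dots,\lambda_p\ge0$ sum to $1$. After deleting at most $2\sqrt{mpku}$ vertices, the components of $H$ can be divided into $p$ classes so that class $i$ contains at most $\lambda_i|D_j\cap V(H)|$ vertices of $D_j$, for all $i,j$.*

**Proof.** Put $h=\sqrt{ku/(mp)}$. By Lemma 2.1, deleting at most $ku/h$ vertices leaves at most $h$ vertices of $\bigcup_jD_j$ in each component.

Assigning a fraction $\lambda_i$ of every component to class $i$ satisfies the $mp$ required inequalities. A basic feasible solution of this assignment program splits at most $mp$ components. Delete the vertices of $\bigcup_jD_j$ from those components and assign what is left of them arbitrarily. At most $ku/h+mph$ vertices are deleted in total. □

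**THEOREM 4.5** *For every $\beta>e$ there is an $\alpha$ such that every graph has an $(\alpha,\beta)$-universal tree-decomposition.*

**Proof.** Fix a large integer $p$. Put $m=p^3$, and choose $0<\mu<1$ with $2m\sqrt{p\mu e^{m/p}}\le p^{-2}$. Let $k^*=\lfloor\mu\tau(G)/2\rfloor$. If $k^*=0$, an optimal decomposition is $(2/\mu,0)$-universal, so assume $k^*\ge1$.

Let $x_s=e^{s/p}\gamma(k^*)$, and let $D_s$ be best for budget $x_s$. By (1), $x_0\ge\tau(G)/2$. Thus $\tau(G-D_s)\le k^*\le\mu x_s$ for all $s\ge0$.

We delete vertices in steps, keeping the remaining components in $p$ classes indexed modulo $p$.

- At step $0$, delete $D_0$. Divide the rest by Lemma 4.4, with all $\lambda_i=1/p$ and with respect to $D_1,\dots,D_m$.
- At step $s\ge1$, let $V_s$ be the current class $s\bmod p$. Delete $D_s\cap V_s$. Redistribute the rest of $V_s$ by Lemma 4.4 with respect to $D_{s+1},\dots,D_{s+m}$. Each other class receives the share $p^{-2}$, and the remaining share stays.

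By the choice of $\mu$, the application of Lemma 4.4 at step $s$ deletes at most $x_s/p^2$ vertices.

Fix $t\ge1$ and put $f_s=|D_t\cap V_s|/x_t$. We claim that $f_t\le\frac1{p-1}+p^{-2}$. For $\max(1,t-m)+p\le s\le t$, let $F=f_{s-p}+\dots+f_{s-1}$. A vertex counted in one of these terms either belonged to the corresponding class just before step $s-p$, or was moved there during these steps. Hence $F\le1+F/p$, and
$$f_s\le\Big(1-\frac1p\Big)f_{s-p}+\frac F{p^2}\le\Big(1-\frac1p\Big)f_{s-p}+\frac1{p(p-1)}. \tag{2}$$
If $t>m$, iterating (2) $p^2$ times gives $f_t\le\frac1{p-1}+e^{-p}$, which suffices. If $t\le m$, induction gives $f_s\le\frac1p+p^{-2}\sum_{1\le i<s}f_i\le\frac1{p-1}$ for $s\le\min(p,t)$, and (2) preserves this bound. This proves the claim.

Step $t\ge1$ therefore deletes at most
$$\Big(\frac1{p-1}+\frac2{p^2}\Big)x_t=(1+O(1/p))(x_t-x_{t-1})$$
vertices. Step $0$ deletes at most $(1+p^{-2})x_0$. So steps $0,\dots,t$ together delete at most $(1+O(1/p))x_t$.

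For $k\le k^*$, take the least $t\ge0$ with $x_t\ge\gamma(k)$. Then $x_t\le e^{1/p}\gamma(k)$. Let $X(k)$ consist of everything deleted through step $t+p$. Every class is treated during steps $t+1,\dots,t+p$, and components only split. Thus each component of $G-X(k)$ avoids some $D_s$ with $s>t$. It follows that
$$\tau(G-X(k))\le k\qquad\text{and}\qquad|X(k)|\le(1+O(1/p))\,e\,\gamma(k).$$
Complete the chain by setting $X(k)=X(k^*)$ for $k^*<k<\tau(G)$, and apply Lemma 4.2. For $p$ large and $\varepsilon$ small, the resulting decomposition serves every $k\le k^*$ with size factor $\beta$. Its clusters have size at most $(8+8/\varepsilon)\tau(G)$. For $k>k^*$ we have $\tau(G)<2k/\mu$, so the empty set serves $k$ with $\alpha=(16+16/\varepsilon)/\mu$. □

### 4.3 The lower bound

The cutsets of one tree-decomposition can always be nested, because
$$\ell(T,C\cap C')\le\ell(T,C)+\ell(T,C'). \tag{3}$$
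We construct a graph in which nested cutsets must solve many copies of a bidding problem. The final weighting argument is the standard lower bound for randomized bidding [5].

**THEOREM 4.6** *For every $\beta<e$ and every $\alpha$, some graph has no $(\alpha,\beta)$-universal tree-decomposition.*

**Proof.** Choose a rational $\theta>1$ and an integer $n$ such that
$$\beta\big((n-1)(\theta-1)+\theta\big)<e\,n\ln\theta. \tag{4}$$
Choose $A>0$ so that $a_j=A\theta^j$ is an integer for $1\le j\le n$. All asymptotic notation below refers to an integer $d\to\infty$.

*The graph.* Take disjoint index sets $I_1,\dots,I_n$ of sizes $d_j=d^{\,n+1-j}$. Let $\Omega=\{1,\dots,d\}^{I_1\cup\dots\cup I_n}$ and $\Delta=d_1\cdots d_n$. A *gadget* is a pair $g=(v,c)$ with $v\in\Omega$ and $c\in I_1\times\dots\times I_n$. There are $M=\Delta|\Omega|$ gadgets.

Each gadget has *hubs* $H_1(g),\dots,H_{n+1}(g)$, which are cliques of size $d\Delta$. The hub $H_{n+1}(v,c)$ is shared by the $\Delta$ gadgets with the same $v$. For $i\le n$, the hub $H_i(v,c)$ is shared by the $d$ gadgets $(v',c)$ in which $v'$ agrees with $v$ outside coordinate $c_i$. Distinct hubs are disjoint.

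Each gadget also has private *links* $U_1(g),\dots,U_n(g)$. The link $U_j(g)$ consists of $a_j$ vertices, each adjacent to all of $H_j(g)\cup H_{j+1}(g)$.

*Its cutsets.* Delete $U_j(g)$ for all $g$. In a component containing hubs of index at most $j$, the vector $c$ is fixed and at most $n$ coordinates of $v$ vary. In any other component, only coordinates in $I_{j+1}\cup\dots\cup I_n$ vary. So all components have size at most some $k_j=2^{o(d_j)}$, and $\gamma(k_j)\le a_jM$.

Suppose $T$ is $(\alpha,\beta)$-universal, and let $C_j$ be the set it provides for $k_j$. Put $X_i=C_i\cap\dots\cap C_n$. By (3),
$$X_1\subseteq\dots\subseteq X_n,\qquad|X_i|\le\beta a_iM,\qquad\tau(G-X_i)\le2^{o(d_i)}.$$

*Almost all gadgets are cut.* Call $g$ *open at $i$* if none of $U_i(g),\dots,U_n(g)$ is contained in $X_i$. We show that only $o(M)$ gadgets are open at $i$.

The graph has $Md^{O(1)}$ vertices. By Lemma 2.1, there is a set $S$ with $|S|\le M/d$ such that all components of $G-X_i-S$ have size at most $h=2^{o(d_i)}$. From the open gadgets, discard those having a link that meets $S$ or a hub contained in $X_i\cup S$. This discards $O(M/d)$ gadgets, since a hub has $d\Delta$ vertices and belongs to at most $\Delta$ gadgets. In every remaining gadget, the surviving parts of $H_i$ and $H_{n+1}$ lie in one component. Next, discard each gadget that shares its hub $H_i$ with no other remaining gadget. This discards at most $M/d$ more.

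Group the points $v$ whose hub $H_{n+1}$ survives by the component in which it survives. Each group $P$ has size at most $h$. If $(v,c)$ remains, then the group of $v$ has a point that differs from $v$ exactly in coordinate $c_i$. For $v$ uniform in $P$, the chain rule for entropy gives
$$\sum_{y}\Pr[P\text{ has a point differing from }v\text{ exactly in coordinate }y]\le\sum_y\mathsf H(v_y\mid v_{-y})\le\log_2|P|.$$
Thus at most $|\Omega|(\Delta/d_i)\log_2h=o(M)$ gadgets remain, as required.

*Counting.* Put $\omega_i=(\theta-1)\theta^{-i}/A$ for $i<n$ and $\omega_n=\theta^{1-n}/A$. Then $\sum_{i>j}\omega_i=\theta^{-j}/A$ for $0\le j<n$.

A gadget that is open at no $i$ has indices $0=j_0<j_1<\dots<j_s=n$ with $U_{j_r}(g)\subseteq X_{j_{r-1}+1}$ for $r=1,\dots,s$. Since $y\ge e\ln y$, its links contribute at least
$$\sum_r\theta^{\,j_r-j_{r-1}}\ge e\,n\ln\theta$$
to $\sum_i\omega_i|X_i|$. Therefore
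$$(1-o(1))Me\,n\ln\theta\le\beta M\sum_i\omega_ia_i=\beta M\big((n-1)(\theta-1)+\theta\big).$$
For large $d$ this contradicts (4). □

## 5 The Threshold for Width

Next, we show that Corollary 3.3 is tight. We treat the values of $k$ in decreasing order. Each step rebuilds the current decomposition to accommodate one more cutset, while nearly preserving the bounds for the earlier ones. We first solve a special case, in which the golden ratio appears, and then reduce the general step to it.

### 5.1 A graph between two cliques

DEFINITION **5.1 (sweep)** *A sweep of a graph from $L$ to $R$ is a tree-decomposition with a distinguished path, the* spine, *from a cluster containing $L$ to a cluster containing $R$. Its* cost *is the largest size of a cluster on the spine.*

**LEMMA 5.1** *Let $J$ be a graph with cliques $L$ and $R$. Let $X_q\subseteq\dots\subseteq X_m$ and $k_q\ge\dots\ge k_m$ satisfy $\tau(J-X_l)\le k_l$ for all $l$. Suppose that $Z=X_m\cap V(J)$ is contained in $L\cap R$. Let $b$ be the minimum cost of a sweep of $J-Z$ from $L\setminus Z$ to $R\setminus Z$.*

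*Then $J$ has a sweep $T$ from $L$ to $R$ such that $\ell(T,X_l)\le\varphi k_l$ for all $l$, and every spine cluster has at most $b$ vertices outside $Z$.*

**Proof.** Put $H=J-Z$, $Z_l=Z\setminus X_l$ and $z_l=|Z_l|$. In an optimal decomposition of $J-X_l$, every cluster on a path between the two cliques contains $Z_l$. Deleting $Z_l$ gives a sweep of $H$, so
$$b+z_l\le k_l. \tag{5}$$

Choose a sweep of $H$ of cost $b$ for which the union $U$ of the spine clusters is smallest. Let $Q$ be a component of $H-U$ and let $B=N_H(Q)$. Then $B$ lies in a spine cluster, so $|B|\le b$.

We claim that $H-Q$ has $|B|$ disjoint paths from $B$ to $L\cup R$. The proof is the pulling argument of [9]. If the claim fails, Menger's theorem gives a separator $P$ between these sets in $H-Q$ with $|P|<|B|$, together with $|P|$ disjoint paths from $B$ to $P$. Let $A$ be the component of $H-P$ containing $Q$. It avoids $L\cup R$, and $A\cup P$ contains both $B$ and these paths. Contract each path into its end in $P$ and delete the rest of $A$. The spine cluster that contained $B$ now contains $P$. Attach $A\cup P$ to it as a leaf off the spine. This is a sweep of $H$ of cost at most $b$, whose spine covers at most $|U|-|B|+|P|$ vertices, a contradiction.

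Partition $B$ into $B_L$ and $B_R$ so that the paths from $B_L$ end in $L$ and those from $B_R$ end in $R$. Contracting the paths into $B$ makes both $B_L\cup Z$ and $B_R\cup Z$ cliques. Let $J_l$ be $J[Q\cup B\cup Z_l]$ with all of $B\cup Z_l$ made a clique, and put $\tau_l=\tau(J_l)$. We can decompose $J_l$ by taking the contracted decomposition of $J-X_l$ and adding the smaller of $B_L,B_R$ to every cluster. We can also add $Z_l$ to every cluster of a decomposition of $J_m$. Hence
$$\tau_l\le k_l+b/2\qquad\text{and}\qquad\tau_l\le\tau_m+z_l. \tag{6}$$
In particular, $\tau_m\le\frac32k_m\le\varphi k_m$. Let $i$ be the least index with $\tau_i\le\varphi k_m$. Take an optimal decomposition of $J_i$ and add $Z\setminus Z_i$ to every cluster.

For $l\ge i$, its load outside $X_l$ is at most $\tau_i\le\varphi k_l$. For $l<i$, by (5) and (6), the load is at most
$$\tau_i+z_l-z_i\le\tau_m+z_l\le k_l+k_m-b/2.$$
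In this case $\varphi k_m<\tau_l\le k_l+b/2$, so $k_m-b/2<k_l/\varphi$. The load is therefore below $(1+1/\varphi)k_l=\varphi k_l$.

Finally, keep only the spine of the chosen sweep, add $Z$ to its clusters, and attach the decomposition just constructed for each $Q$. The spine clusters satisfy the load bounds by (5). □

### 5.2 Accommodating one more cutset

**THEOREM 5.2** *For every integer $r\ge1$ and every $0<\eta<1$ there is a constant $K\ge1$ with the following property. Let $X_0\subseteq\dots\subseteq X_m$ and $k_0\ge\dots\ge k_m\ge1$ satisfy $\tau(G-X_l)\le k_l$. Let $T$ be a tree-decomposition of $G$, and put $b_l=\ell(T,X_l)$. Let $0\le q<m$ with $m-q\le r$, and let $k\ge\max(k_q,b_q)$.*

*Then there are a tree-decomposition $T'$ and a set $X'\supseteq X_m$ with $|X'|\le K(|X_m|+k)$ such that*

- *(a) $\ell(T',X')\le\varphi k_m$;*
- *(b) $\ell(T',X_l)\le\max(b_l,\varphi k_l)+\eta k$ for $q\le l<m$;*
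- *(c) $\ell(T',X_l)\le b_l+\varphi k_m+\eta k$ for $l<q$.*

The proof occupies this subsection. We modify $T$ along the way, but the numbers $b_l$ stay fixed. Put $X=X_m$ and $h=\eta k/(2r+14)$. For a node $t$, write
$$Z_t=\chi(t)\cap X,\qquad B_t=\chi(t)\setminus X,\qquad S_t=B_t\cap B_{\mathrm{parent}(t)},$$
with $S_t=\emptyset$ at the root. The *room* left by a set $Z\subseteq X$ is
$$\rho(Z)=2h+h\Big\lceil\frac1h\min_{l<m}\big(b_l-|Z\setminus X_l|\big)\Big\rceil.$$
It is a multiple of $h$, and it does not decrease when $Z$ shrinks. By definition,
$$|Z\setminus X_l|+\rho(Z)\le b_l+3h\qquad(l<m). \tag{7}$$

A node is *special* if it is the root or the top of a vertex of $X$. A rooted binary decomposition is *admissible* if it has at most $\sigma=|X|/h+1$ special nodes and $|B_t|\le\rho(Z_t)$ for all $t$. By (7), all its clusters satisfy the bounds (b) and (c), and both $\rho(Z_t)$ and $|\chi(t)\setminus X_q|$ are at most $2k$.

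An admissible decomposition exists. Apply Lemma 2.1 to $T$ and $X$. For each component of unmarked nodes, take the vertices of $X$ whose tops lie in it. Add them to all its clusters and to the cluster just above it, if there is one. Each cluster gains at most $2h$ vertices, and only marked nodes and the root can now be special.

DEFINITION **5.2 (window)** *For a proper descendant $v$ of $u$, the window $T(u,v)$ is $T_u\setminus T_v$. It is* calm *if $T(u,v)\cup\{v\}$ has no special node and $\rho(Z_u)=\rho(Z_v)$.*

In a calm window, $Z_t$ only shrinks as we descend. So $\rho(Z_t)$ is constant on the path from $u$ to $v$.

The next lemma adapts the proof by Bellenbaum and Diestel [1] of Thomas's linkedness theorem [12]. We give it in full because admissibility must be preserved.

**LEMMA 5.3** *There is an admissible decomposition such that, for every calm window $T(u,v)$, the graph $G-X$ has at least $\min_t|S_t|$ disjoint paths from $B_u$ to $B_v$. The minimum is over the nodes $t\ne u$ of the path from $u$ to $v$.*

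**Proof.** Count the nodes with each value of $|B_t|$, from the largest possible value down. Choose an admissible decomposition for which this sequence is lexicographically least. For a calm window, let $U=T(u,v)\cup\{v\}$ and $H=G[\bigcup_{t\in U}B_t]$. We show that the paths exist within $H$.

Suppose not, and take a counterexample with $u$ and $v$ as close as possible. They are not adjacent, since then $S_v$ would supply trivial paths. Let $d(x)$ be the distance from the nodes containing $x$ to the $u$–$v$ path. Among the minimum separators of $B_u$ from $B_v$ in $H$, choose $P$ to minimize $\sum_{x\in P}d(x)$. Let $(A_1,A_2)$ be a corresponding separation, with $A_1\cap A_2=P$, $B_u\subseteq A_1$ and $B_v\subseteq A_2$.

For $t\in U$, let $P_1(t)$ consist of the vertices $x\in P\setminus B_t$ such that $t$ lies on the shortest path from the nodes containing $x$ to $v$. Define $P_2(t)$ likewise, with $u$ in place of $v$. Put
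$$B_t^i=(B_t\cap A_i)\cup P_i(t).$$
By Menger's theorem, there are $|P|$ disjoint paths from $P$ to $B_v$ within $A_2$. Those starting in $P_1(t)$ meet $B_t\setminus A_1$. Thus $|B^1_t|\le|B_t|$, and symmetrically $|B^2_t|\le|B_t|$. Also $B^1_u=B_u$, $B^1_v=B^2_u=P$ and $B^2_v=B_v$.

Replace $U$ by two copies, with clusters $B_t^1\cup Z_t$ in the first and $B_t^2\cup Z_t$ in the second. The first copy of $u$ takes the place of $u$, the second copy of $u$ becomes the child of the first copy of $v$, and the second copy of $v$ inherits the children of $v$. Add $Z_u$ along the $u$–$v$ path of the first copy. The result is a tree-decomposition, and it is admissible because the window is calm.

Suppose $|B_t^1|=|B_t|$. Then
$$P'=(P\setminus P_1(t))\cup(B_t\setminus A_1)$$
has size $|P|$. It separates $A_1\cup B_t$ from $B_v$. Indeed, on a path from $A_1$ to $B_v$, the last vertex in $A_1$ belongs to $P$; if it belongs to $P_1(t)$, the path later meets $B_t\setminus A_1$. This has two consequences.

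- The node $t$ is not an inner node of the $u$–$v$ path, since otherwise $T(t,v)$ would be a closer counterexample.
- The sets $P_1(t)$ and $P_2(t)$ are disjoint. To see this, let $d_0$ be the distance from $t$ to that path. We have $d\le d_0$ on $B_t$, $d\ge d_0$ on $P_1(t)$, and $d>d_0$ on $P_1(t)\cap P_2(t)$. A nonempty intersection would make $P'$ a better choice than $P$.

The second consequence gives $|B^1_t|+|B^2_t|\le|B_t|+|P|$, so $|B^2_t|\le|P|$. The same statements hold with the two copies exchanged.

Hence each node with $|B_t|>|P|$ is replaced either by two strictly smaller nodes, or by one of equal size and one of size at most $|P|$. At an inner node of the path, $|B_t|>|P|$ and the first alternative holds. The sequence has decreased, a contradiction. □

From now on, $T$ is the decomposition of Lemma 5.3. Put $\pi(t)=\lfloor|S_t|/h\rfloor$.

DEFINITION **5.3 (flat, replaceable)** *A window $T(u,v)$, with $u$ not the root, is* flat *if $\pi(u)=\pi(v)\le\pi(t)$ for all $t$ on the $u$–$v$ path. It is* replaceable *if the graph induced by its clusters has a sweep from $\chi(u)\cap\chi(\mathrm{parent}(u))$ to $\chi(v)\cap\chi(\mathrm{parent}(v))$ that satisfies (a)–(c) with $X'=X\cup M$, for some set $M$ of size at most $5k$.*

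We now show that a long run of flat windows contains a replaceable window. The idea is that the surrounding windows force the two boundaries of each of its components to behave as cliques, so that Lemma 5.1 applies.

**LEMMA 5.4** *There is an $n$, depending only on $r$ and $\eta$, with the following property. If $u_0,\dots,u_n$ lie in this order on a descending path, $T(u_0,u_n)$ is calm, and every $T(u_i,u_{i+1})$ is flat, then some $T(u_i,u_j)$ with $j\ge i+2$ is replaceable.*

**Proof.** Put $s=\lceil18k^2/h^2\rceil$, $\nu=\lceil2ks/h\rceil$ and $n=2(2\nu+1)^{s+1}$. Let $Z=Z_{u_0}$.

Lemma 5.3 gives disjoint paths in $G-X$ from $B_{u_0}$ to $B_{u_n}$. By flatness, their number exceeds $|S_{u_i}|-h$ for every $i$. These paths, together with the single vertices of $Z\setminus X_q$, are the *strands*. There are at most $|\chi(u_0)\setminus X_q|\le2k$ strands.

*Step 1: a stable interval.* For an interval $I=[i,j]$, define
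$$W_I=\bigcup_{t\in T(u_i,u_j)}B_t,\qquad W_I^\circ=W_I\setminus(S_{u_i}\cap S_{u_j}).$$
Given a set $E$ and a component $Q$ of $G[W_I^\circ\setminus E]$, put $\bar Q=N[Q]\cap(W_I\cup Z)$. We say that $Q$ *touches* the strands that meet $\bar Q$. Let $\Gamma(I,E)$ be the set of pairs of strands touched by a common component. This set can only shrink when $I$ shrinks or $E$ grows.

Start with $I=[0,n]$ and $E=\emptyset$. Divide $I$ into $2\nu+1$ equal subintervals and consider the following property.

> (∗) For every subinterval $I'$ and every set $E'$ of size at most $2k/\nu$, fewer than $h^2/9$ pairs of $\Gamma(I,E)$ are missing from $\Gamma(I',E\cup E')$.

If it fails, replace $(I,E)$ by the offending $(I',E\cup E')$ and repeat. There are fewer than $2k^2$ pairs, so this happens at most $s$ times. We end with a pair $(I,E)$ that satisfies (∗) and has $|E|\le2ks/\nu\le h$.

Let $[i,j]$ be the middle subinterval of $I$; it has $j\ge i+2$. We show that $T(u_i,u_j)$ is replaceable. Write $W=W_{[i,j]}$, $L=S_{u_i}$, $R=S_{u_j}$ and $Y=L\cap R$.

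*Step 2: the components of the middle window.* Each of our paths meets both $L$ and $R$. Call it *clean* if it meets each of them exactly once and avoids $E$. At most $3h$ paths are not clean.

The vertices in $L$ and $R$ divide a clean path into an *upper*, a *middle* and a *lower* part, where consecutive parts share an end. The upper part consists of the path's vertices that occur outside $T_{u_i}$, the middle part of those in $W$, and the lower part of those that occur in $T_{u_j}$. A strand in $Z$ also counts as clean, and it is its own upper and lower part.

Let $F_0$ consist of $E\cap W$ and the vertices of $L\cup R$ that lie on no clean path. Then $|F_0|\le h+4h+4h=9h$. Below, $Q$ ranges over the components of $G[W\setminus(Y\cup F_0)]$. Any two strands touched by $Q$ form a pair of $\Gamma(I,E)$.

The middle part of a clean path is either a single vertex of $Y$ or lies within one component. If $a_Q$ middle parts lie in $Q$, then $|Q\cap L|=|Q\cap R|=a_Q$.

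*Step 3: the boundaries behave as cliques.* Fix $Q$ and $l$ with $q\le l\le m$. Let $D$ be an optimal binary decomposition of $G-X_l$. Consider the upper parts of the clean strands that $Q$ touches and that avoid $X_l$. We claim that some cluster of $D$ meets all but at most $h$ of them.

Suppose not. Then every node of $D$ has a branch that entirely contains more than $h/3$ of the parts missed by its cluster. Let the node point towards that branch. Two adjacent nodes must point to each other. The intersection $S$ of their clusters has size at most $k$. It avoids two families of more than $h/3$ upper parts each, and it separates these families in $G-X_l$.

A vertex belongs to $W^\circ_{I'}$ for at most two subintervals $I'$. So one of the first $\nu$ subintervals has $|S\cap W^\circ_{I'}|\le2k/\nu$. Apply (∗) with $E'=S\cap W^\circ_{I'}$. Since the two families form more than $h^2/9$ pairs, some component of $G[W^\circ_{I'}\setminus(E\cup S)]$ touches a strand from each family. It touches them in their upper parts, and so it connects the families in $G-X_l-S$. This contradiction proves the claim. The same claim holds for lower parts, using the last $\nu$ subintervals.

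Choose such clusters for all $l$ and for both sides. Let $F_Q$ consist of the vertices of $\bar Q$ that lie on a missed part. Each missed part contributes at most one vertex, so $F_Q\subseteq L\cup R\cup Z$ and $|F_Q|\le2(r+1)h$.

Let $J_Q$ be the graph induced on $\bar Q\setminus(F_0\cup F_Q\cup X_q)$, with the two sets
$$L_Q=(L\cup Z)\cap V(J_Q),\qquad R_Q=(R\cup Z)\cap V(J_Q)$$
made into cliques. In $G-X_l$, contract the upper parts into their ends in $L_Q$ and the lower parts into their ends in $R_Q$. The two chosen clusters of $D$ then contain $L_Q\setminus X_l$ and $R_Q\setminus X_l$. Hence
$$\tau(J_Q-X_l)\le k_l\qquad(q\le l\le m).$$
Also $X\cap V(J_Q)\subseteq L_Q\cap R_Q$. So Lemma 5.1 gives a sweep of $J_Q$.

*Step 4: joining the sweeps.* Order the components arbitrarily. In the sweep of $J_Q$, add $F_0\cup F_Q\cup(Z\cap X_q)$ to every cluster. To each spine cluster, also add
$$Z\cup Y\cup\bigcup_{Q'<Q}(R\cap Q')\cup\bigcup_{Q'>Q}(L\cap Q').$$
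Concatenate the spines in order, between two new spine clusters $Z\cup F_0\cup L$ and $Z\cup F_0\cup R$. This is a sweep of $G[W\cup Z]$ from $L\cup Z$ to $R\cup Z$. We check its loads, writing $f=(2r+11)h\ge|F_0\cup F_Q|$. Note that $3h+f=\eta k$.

All added vertices lie in $X\cup M$, where $M=L\cup R\cup E$ has size at most $5k$. So (a) follows from Lemma 5.1.

Consider a cluster off the spine. For $l\ge q$, it has at most $\varphi k_l+f$ vertices outside $X_l$. For $l<q$, it has at most $|Z\setminus X_l|+\varphi k_m+f$. Together with (7), these bounds give (b) and (c).

Now consider a spine cluster belonging to $Q$, and put $V'=V(J_Q)\setminus X$. The old window, restricted to $V'$, is a sweep of $J_Q-X$ whose spine runs from $u_i$ to the parent of $u_j$. By Lemma 5.1, our cluster has at most $|B_t\cap V'|$ vertices in $V'$, for some $t$ on that old spine. The set $B_t$ contains $Y$ and meets every middle part, so
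$$|B_t\setminus V'|\ge|Y\setminus V'|+\sum_{Q'\ne Q}a_{Q'}.$$
Our cluster therefore consists of $Z$ and at most $|B_t|+f\le\rho(Z)+f$ other vertices. The same bound holds for the two end clusters. By (7), each has at most $b_l+\eta k$ vertices outside $X_l$, for every $l<m$.

Restricting the sweep to the vertices that occur in the window completes the proof. □

**Proof of Theorem 5.2.** Partition the nodes of $T$ into as few parts as possible, where each part is a single node or a flat replaceable window. Contracting the parts gives a binary tree $T^*$. We bound its size.

Both $\pi(t)$ and $\rho(Z_t)$ take at most $c=\lfloor2k/h\rfloor+1$ values. Put $n_1=c(n+1)^c$, with $n$ from Lemma 5.4. Let $t_0,\dots,t_{n_1}$ be the highest nodes of consecutive parts on a descending path of $T^*$. We claim that $T(t_0,t_{n_1})\cup\{t_{n_1}\}$ contains a special node.

If not, the room is monotone along this path, so $(n+1)^c$ consecutive nodes $t_i$ have the same room. Any sequence of length $(n+1)^c$ with at most $c$ values has $n+1$ equal terms with no smaller term between them. Indeed, either its minimum occurs $n+1$ times, or induction applies to a block that avoids the minimum. Applying this to the values $\pi(t_i)$ gives nodes $u_0,\dots,u_n$. The windows between them are flat, because every window in the partition is flat. By Lemma 5.4, some $T(u_i,u_j)$ with $j\ge i+2$ is flat and replaceable. It is a union of at least two parts, which contradicts minimality.

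At most $\sigma$ parts contain a special node. Consider the subtree of $T^*$ formed by these parts and their ancestors. Removing these parts and the branching nodes of the subtree removes at most $2\sigma$ nodes and leaves at most $2\sigma$ paths. By the claim, each such path has at most $n_1$ nodes, and each tree hanging off the subtree has height less than $n_1$. So the number of parts is at most $2\sigma(n_1+1)2^{n_1+1}$.

Obtain $T'$ by replacing each window of the partition by its sweep. Obtain $X'$ by adding to $X$ the set $M$ of each window and the set $B_t$ of each single node. Then (a)–(c) hold. Each part adds at most $5k$ vertices, and $k\sigma=(k/h)|X|+k$. Since $k/h$ and $n_1$ depend only on $r$ and $\eta$, the bound on $|X'|$ follows. □

### 5.3 All widths at once

**THEOREM 5.5** *For every $\alpha>\varphi$ there is a $\beta$ such that every graph has an $(\alpha,\beta)$-universal tree-decomposition.*

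**Proof.** Choose $0<\delta\le1/3$ with $(1+\delta)(\varphi+\delta)\le\alpha$. Set
$$\Delta=8/\delta^2,\qquad\eta=\delta^2/(8\Delta),\qquad r=1+\lceil\log_{1+\delta}\Delta\rceil.$$
Let $K$ be given by Theorem 5.2, and put $\Lambda=K(2+4\Delta/\delta)$.

We choose scales at which the widths fall geometrically and the budgets grow geometrically. Let $k_0=\tau(G)$. For $m\ge1$, put $k'_m=\lfloor k_{m-1}/(1+\delta)\rfloor$, and stop if $k'_m=0$. Otherwise, let $x_m=\Lambda\gamma(k'_m)$, and let $k_m$ be the least positive integer with $\gamma(k_m)\le x_m$. Let $C_m$ be a minimum $(k_m-1)$-cutset. We have
$$k_m\le\frac{k_{m-1}}{1+\delta},\qquad x_{m+1}>\Lambda x_m,\qquad k_{m-1}\le\frac{2x_m}\delta. \tag{8}$$
The second inequality holds because $k'_{m+1}<k_m$, and the third follows from (1).

Start with an optimal decomposition and $X_0=\emptyset$. We maintain that, for every set $X_l$ constructed so far, the current decomposition $T$ satisfies
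$$\ell(T,X_l)\le(\varphi+\delta)k_l\le2k_l. \tag{9}$$
At step $m$, let $q$ be the least index with $k_q\le\Delta k_{m-1}$. Then $m-q\le r$. Apply Theorem 5.2 to $X_0,\dots,X_{m-1},X_{m-1}\cup C_m$ with $k=2\Delta k_{m-1}$, as (9) permits. Replace $T$ by $T'$, and let $X_m$ be the resulting set $X'$.

We verify (9). The bound on the load outside $X_l$ is $\varphi k_l$ when $X_l$ is created. A later step $m$ raises it by at most $2\eta\Delta k_{m-1}$, and by a further $\varphi k_m$ only if $k_{m-1}<k_l/\Delta$. By (8), each of the two resulting series sums to at most $2/\delta$ times its first term. The total increase is at most
$$\Big(\frac{4\eta\Delta}\delta+\frac{2\varphi}{\delta\Delta}\Big)k_l\le\delta k_l.$$

For the sizes, we show by induction that $|X_m|\le\Lambda x_m$. By (8) and the induction hypothesis, $|X_{m-1}|\le x_m$. Hence
$$|X_m|\le K\big(2x_m+4\Delta x_m/\delta\big)=\Lambda x_m.$$

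Finally, given an integer $k\ge1$, take the least $m\ge0$ with $k>k'_{m+1}$. Then $k_m<(1+\delta)k$, so (9) gives $\ell(T,X_m)\le\alpha k$. If $m=0$, the set $X_m$ is empty. Otherwise $k\le k'_m$, and $|X_m|\le\Lambda^2\gamma(k'_m)\le\Lambda^2\gamma(k)$. Thus $\beta=\Lambda^2$ suffices. □

## 6 Related Work and Conclusions

In this paper, we defined universal tree-decompositions and showed that one decomposition represents the whole $w$-cutset sequence of a graph within constant factors. The threshold for the width factor is $\varphi$, and the threshold for the size factor is $e$.

The closest earlier work is [2], which introduced both the sequence problem and cutsets of a tree-decomposition. Its example of a gap concerns one particular optimal decomposition, whereas Corollary 3.2 gives an unbounded gap for all of them. Li et al. [10] recently used cutsets of a fixed decomposition to strengthen optimization heuristics, and remarked that the gap to the true optimum can be large. Marchand, Ponty and Bulteau [11] studied the analogous problem for edge deletion. For a single $w$, Fomin et al. [6] gave a constant-factor approximation of the minimum $w$-cutset, and Gupta et al. [7] obtained the factor $O(\log w)$. These algorithms treat each $w$ separately. Other work combines small width with a second property, such as small spread [3, 13] or clusters of small tree-width [8]. We know of no earlier bounds for one decomposition and all $w$.

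Several of our tools come from elsewhere. Lemmas 2.1 and 4.1 are standard [6, 7], and Lemma 4.4 uses the standard rounding of a basic feasible solution. The geometric budgets and the origin of the constant $e$ lie in online bidding [5]; what is new in Section 4 is that a single chain attains the randomized ratio, and that graphs force it. The exchange argument in Lemma 5.3 is from [1], and the pulling argument in Lemma 5.1 is from [9]. The search for a repeated minimum along a path is in the spirit of the typical sequences of [4]. Step 1 of Lemma 5.4 follows the increment scheme familiar from regularity lemmas.

Some questions remain open. Our results are existential: the constructions use optimal cutsets and optimal decompositions, and the constant $\beta$ in Theorem 5.5 is very large. The two thresholds are approached by different decompositions, and we do not know the full set of attainable pairs $(\alpha,\beta)$. In particular, we do not know whether $\alpha=\varphi$ or $\beta=e$ is itself attainable with the other parameter an absolute constant.

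## References

[1] P. Bellenbaum and R. Diestel, 'Two short proofs concerning tree-decompositions', *Combinatorics, Probability and Computing*, **11**, 541–547, (2002).

[2] B. Bidyuk and R. Dechter, 'On finding minimal w-cutset', in *Uncertainty in AI*, (2004).

[3] H. L. Bodlaender, C. Groenland, S. Norin, and N. Rahman, 'Trade-off between spread and width for tree decompositions', arXiv:2601.04040, (2026).

[4] H. L. Bodlaender and T. Kloks, 'Efficient and constructive algorithms for the pathwidth and treewidth of graphs', *J. of Algorithms*, **21**, 358–402, (1996).

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, 'Incremental medians via online bidding', *Algorithmica*, **50**, 455–478, (2008).

[6] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh, 'Planar F-deletion: approximation, kernelization and optimal FPT algorithms', in *FOCS*, (2012).

[7] A. Gupta, E. Lee, J. Li, P. Manurangsi, and M. Włodarczyk, 'Losing treewidth by separating subsets', arXiv:1804.01366, (2018).

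[8] K. Hendrey and D. R. Wood, 'Optimal tree-decompositions with bags of bounded treewidth', arXiv:2511.22196, (2025).

[9] T. Korhonen and D. Lokshtanov, 'An improved parameterized algorithm for treewidth', in *STOC*, (2023). arXiv:2211.07154.

[10] J. Li, A. Neumann, F. Neumann, H. Nguyen, and M. Guo, 'Taming treewidth DP with modulators: a general booster for graph heuristics', arXiv:2608.04446, (2026).

[11] B. Marchand, Y. Ponty, and L. Bulteau, 'Tree diet: reducing the treewidth to unlock FPT algorithms in RNA bioinformatics', *Algorithms for Molecular Biology*, **17**, (2022).

[12] R. Thomas, 'A Menger-like property of tree-width: the finite case', *J. of Combinatorial Theory, Series B*, **48**, 67–76, (1990).

[13] D. R. Wood, 'Tree decompositions with small width, spread, order and degree', arXiv:2509.01140, (2025).
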